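# Hybrid ISTA at the Coherence Threshold: Gap-Free Linear Convergence With Free-Form Deep Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hybrid ISTA, due to Zheng et al., inserts arbitrary deep neural networks (DNNs) into the unfolded iterative shrinkage-thresholding algorithm (ISTA). Its learned version recovers $s$-sparse signals without false positives at the rate $2\mu(2s-1)$, where $\mu$ is the generalized mutual coherence. Without DNNs, the known rate is $\mu(2s-1)$, which tends to one at the recovery threshold $\mu(2s-1)=1$. We show that this slowdown can be avoided. We construct a hybrid network that, for arbitrary DNNs and whenever $\mu(2s-1)<1$, has no false positives and has relative error at most $96(\mu(s-1))^n\le 96\cdot2^{-n}$ after $n$ layers. The required depth is thus independent of the sparsity, the dimensions and the distance to the threshold. The sparsity range and the additional error under noise are optimal for any method. The rate is optimal for unit-step shrinkage networks without false positives. For the classical version of hybrid ISTA, we remove the assumption on the DNNs and prove global linear convergence for the Lasso.

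## 1 Introduction

Many tasks in signal processing ask for a sparse vector $x^*\in\mathbb R^N$ given measurements $b=Ax^*+e$, where $A\in\mathbb R^{M\times N}$ and $e$ is noise. A standard approach minimizes the Lasso objective
$$F_\lambda(x)=f(x)+\lambda\|x\|_1,\qquad f(x)=\tfrac12\|Ax-b\|_2^2. \tag{1}$$
ISTA does so by the iteration $x^{n+1}=\mathcal S_{\lambda t}(x^n-t\nabla f(x^n))$, where $\mathcal S$ denotes soft thresholding [2].

Learned ISTA (LISTA) turns these iterations into trainable layers [3]. Its recovery theory starts from a matrix $W\in\mathbb R^{M\times N}$ such that $G=W^TA$ satisfies
$$G_{ii}=1,\qquad |G_{ij}|\le\mu\quad(i\ne j). \tag{2}$$
The least possible $\mu$ is the generalized mutual coherence of $A$. For sparsity $s$, we call
$$\Delta=1-\mu(2s-1)$$
the *gap*. If $\Delta>0$, the networks LISTA-CP [4] and ALISTA [5] converge at the rate $1-\Delta$ and never leave the support of $x^*$. At $\Delta=0$, recovery can be impossible [7].

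Zheng et al. [1] showed that such networks can contain free-form DNNs and still converge. Their classical model, HCISTA, has an asymptotic rate of at least $O(1/n)$ under a boundedness assumption on the DNNs [1, Theorem 3]. Their learned model, HLISTA-CP, converges linearly [1, Theorem 4]. Precisely, if $e=0$, $\|x^*\|_\infty\le B$ and $s<(2+1/\mu)/4$, then
$$\operatorname{supp}x^n\subseteq\operatorname{supp}x^*,\qquad \|x^n-x^*\|_2\le sB\,(4\mu s-2\mu)^n. \tag{3}$$

**Table 1.** Noiseless guarantees under (2).

| Method | Condition | Rate | Layers for accuracy $\varepsilon$ | Free-form DNNs |
|---|---|---|---|---|
| Orthogonal matching pursuit [6] ($W=A$) | $\Delta>0$ | finite | $s$ | no |
| LISTA-CP [4], ALISTA [5] | $\Delta>0$ | $\mu(2s-1)$ | $\Delta^{-1}\ln(1/\varepsilon)$ | no |
| HLISTA-CP [1] | $\Delta>1/2$ | $2\mu(2s-1)$ | $(2\Delta-1)^{-1}\ln(1/\varepsilon)$ | yes |
| **This paper** | $\Delta>0$ | $\mu(s-1)<1/2$ | $\log_2(96/\varepsilon)$ | yes |

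Table 1 shows two weaknesses of the existing guarantees.

- Admitting DNNs doubles the contraction factor and roughly halves the admissible sparsity.
- With or without DNNs, the depth grows near the threshold. At the largest $s$ with $\Delta>0$ we have $\Delta\le2\mu$, so the known bounds require at least order $s$ layers.

We remove both. Our contributions are as follows.

- Our main result, Theorem 2, strengthens (3). It holds for every $\Delta>0$, divides the contraction factor by more than four, and has an absolute constant. It allows noise, and its thresholds are computed from the data.
- Theorem 3 gives lower bounds for the sparsity range, the rate and the noise term. It also shows that the soft-thresholding step of LISTA-CP cannot achieve a gap-free rate without false positives.
- Theorem 1 removes the assumption on the DNNs from the analysis of HCISTA and sharpens its conclusions.

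Section 2 reviews earlier work. Sections 3 and 4 treat the classical and learned models. Section 5 discusses the results and Section 6 concludes. All proofs are in the appendices.

## 2 Related Work

### 2.1 Unfolding ISTA With Recovery Guarantees

Support selection [4] and gain gates [8] improve the rate $\mu(2s-1)$ by an amount that depends on how many indices have been found. These analyses give no gap-free bound on how soon the indices are found. NA-ALISTA [9], error-based thresholding [10] and HyperLISTA [11] compute thresholds from the current residual, and we adopt this idea. HyperLISTA also converges superlinearly with instance-dependent parameters, after an initial phase governed by $\mu(2s-1)$.

### 2.2 Greedy and Thresholding Methods

Orthogonal matching pursuit succeeds for every $\Delta>0$, but finds one index per iteration [6]. Maleki's analysis of iterative hard thresholding assumes $\mu s<1/3.1$ [12]. Thresholding with continuation reaches $\mu s<1/2$, with a continuation factor that tends to one at the boundary [13]. Restarted methods cover more general matrices, but their iteration counts contain a sharpness constant [14], which degenerates in the worst case as $\Delta\to0$. We know of no earlier iteration bound on the whole range $\Delta>0$ that is independent of both $s$ and $\Delta$.

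Our construction borrows two ideas from this literature. Stagewise pursuits retain all indices whose correlation has passed a threshold [15], [16]. Herzet et al. [17] showed that knowing $k$ correct indices relaxes the coherence condition to $\mu(2s-k-1)<1$. What we add is a threshold based on a constrained sum of the $s$ largest correlations, together with a counting argument that bounds the total cost of finding the support by an absolute constant.

### 2.3 Safeguarding Learned Updates

Heaton et al. [18] accept a learned update when a computable residual lies below a reference sequence. Our rule for mixing in the DNN follows this principle. Banert et al. [19] instead restrict the deviation from a classical step. Such safeguards rely on the underlying method for their worst-case guarantee, so they do not by themselves remove the dependence on $\Delta$.

## 3 HCISTA: Convergence Without an Assumption on the DNNs

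Let $L=\|A\|_2^2>0$ and let $\mathcal N^n$ be arbitrary maps. HCISTA is the iteration
$$\begin{aligned}v^n&=\mathcal S_{\lambda^nt^n}(x^n-t^n\nabla f(x^n)), & u^n&=\mathcal N^n(v^n),\\ w^n&=\mathcal S_{\lambda^nt^n}(u^n-t^n\nabla f(u^n)), & x^{n+1}&=\alpha^nv^n+(1-\alpha^n)w^n.\end{aligned}\tag{4}$$
The parameter constraints in [1, Eqs. (7), (8)] imply
$$\tfrac1{2L}\le t^n\le\tfrac1L,\qquad \alpha^n\in[0,1],\qquad(1-\alpha^n)\|u^n-x^n\|_2^2\le\tfrac{\alpha^n}2\|v^n-x^n\|_2^2. \tag{5}$$
Assumption 1 of [1] further requires $\|u^n-x^n\|_2/\|v^n-x^n\|_2$ to be bounded. We use only (5). The key fact is that HCISTA satisfies the basic inequality of ISTA [2], with $3/8$ in place of $1/2$.

**Lemma 1.** *Let $d^n=x^n-v^n$. Under (5), we have $\|x^{n+1}-v^n\|_2\le\frac12\|d^n\|_2$. Moreover, for every $z$,*
$$F_{\lambda^n}(x^{n+1})\le F_{\lambda^n}(z)+\frac1{t^n}\langle d^n,x^n-z\rangle-\frac3{8t^n}\|d^n\|_2^2. \tag{6}$$

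*Proof.* See Appendix A.1.

We use one published result. For $\lambda>0$ and any bounded set, there is $\gamma>0$ such that, on this set,
$$F_\lambda(x)-\min F_\lambda\ge\tfrac\gamma2\operatorname{dist}(x,\arg\min F_\lambda)^2 \tag{7}$$
[20, Lemma 10]. We take the set to be $\{F_\lambda\le F_\lambda(x^0)\}$.

Let $\chi(A)$ be the least positive value of $\operatorname{dist}(\partial\|x\|_1,\operatorname{range}A^T)$ over $x\in\mathbb R^N$. There are only finitely many values, and we put $\chi(A)=\infty$ if none is positive.

**Theorem 1 (Convergence rate of HCISTA).** *Assume (5).*

1. *If $\lambda^n\equiv\lambda>0$, then $x^n$ converges linearly to a Lasso solution, and for all $n$,*
$$F_\lambda(x^n)-\min F_\lambda\le\Big(1-\frac{\gamma}{11L+2\gamma}\Big)^n\big(F_\lambda(x^0)-\min F_\lambda\big).$$

2. *Suppose instead that the adaptive rule of [1] holds for all $n\ge1$:*
$$0<\lambda^n\le\min\{\lambda^{n-1},\,C_\lambda\|x^n-x^{n-1}\|_2\}. \tag{8}$$
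*Then $x^n$ converges to a minimizer $\bar x$ of $f$, and $F_{\lambda^n}(x^n)-\min f=o(1/n)$. If the second inequality in (8) is always an equality and $C_\lambda\ge4L/\chi(A)$, then $\bar x$ has the least $\ell_1$ norm among all minimizers of $f$.*

*Proof.* See Appendix A.2.

The two cases must be separated because (8) forces $\lambda^n\to0$. Under (8), the limit solves (1) for a positive $\lambda$ only if $A^Tb=0$.

## 4 HLISTA-SC: Hybrid LISTA With Support Certification

### 4.1 The Network

**Assumption 1.** The pair $(A,W)$ satisfies (2) with $\mu>0$. The support $\mathbb S$ of $x^*$ has at most $s$ elements, where $2\le s\le N$ and $\Delta>0$. The noise satisfies $\|W^Te\|_\infty\le\sigma$.

The network uses $\mu$, $s$ and $\sigma$, but no bound on the entries of $x^*$. Put
$$r(x)=W^T(b-Ax),\qquad\nu=\mu(s-1)<\tfrac12,\qquad\kappa=\frac{1+\nu}{1-\nu}<3,\qquad\theta_*=\frac{(1+\mu)\sigma}\Delta.$$
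We write $z_T$ for $z$ with the entries outside $T$ set to zero, and $\|z\|_{[k]}=\max_{|J|\le k}\|z_J\|_1$. For $|T|\le s$, define
$$R(x,T)=\max_{J\supseteq T,\ |J|=s}\|r(x)_J\|_1,\qquad\theta(x,T)=\frac{\mu R(x,T)+(1+\mu)\sigma}{1-\nu}, \tag{9}$$
and let $\psi(x,T)=\max\{\theta(x,T)-\theta_*,0\}$. The maximum in (9) is attained by adding to $T$ the indices of the $s-|T|$ largest remaining entries of $|r(x)|$.

Starting from $x^0=0$ and $T^0=\emptyset$, the $n$th layer computes
$$\begin{aligned}
z^n&=x^n+r(x^n), & T_v^n&=T^n\cup\{i:|z_i^n|>\theta_1^n\}, & v^n&=z^n_{T_v^n},\\
u^n&=\mathcal N^n(v^n),\\
\hat z^n&=u^n+r(u^n), & T_w^n&=T_v^n\cup\{i:|\hat z_i^n|>\theta_2^n\}, & w^n&=\hat z^n_{T_w^n},\\
x^{n+1}&=\alpha^nv^n+(1-\alpha^n)w^n.
\end{aligned}\tag{10}$$
The thresholds are
$$\theta_1^n=\theta(x^n,T^n),\qquad\theta_2^n=\theta_*+\frac\mu\Delta\Big(\|r(u^n)\|_{[2s]}+(1+\mu)\big(\|u^n\|_1-\|u^n\|_{[s]}\big)\Big).$$

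The choice $\alpha^n=1$ is always admissible. We call it a *plain step* and then set $T^{n+1}=T_v^n$. A choice $\alpha^n\in[0,1)$ is admissible if
$$\psi(x^{n+1},T_w^n)\le\min_{0\le j\le n}\nu^{n+1-j}\psi(x^j,T^j), \tag{11}$$
and then we set $T^{n+1}=T_w^n$.

This keeps the four stages of a layer of HLISTA-CP. The thresholding rule and the constraint on $\alpha^n$ are different. In particular, an index that has passed a threshold is retained and is never shrunk.

### 4.2 Upper Bound of Recovery Error

Call a pair $(x,T)$ *certified* if $\operatorname{supp}x\subseteq T\subseteq\mathbb S$. For such pairs, the threshold measures the unknown error from both sides.

**Lemma 2 (No false positives).** *Under Assumption 1, every certified pair satisfies*
$$\mu\|x-x^*\|_1+\sigma\le\theta(x,T)\le\theta_*+\kappa\mu\|x-x^*\|_1. \tag{12}$$
*Moreover, $\mu\|u^n-x^*\|_1+\sigma\le\theta_2^n$, and all pairs $(x^n,T^n)$, $(v^n,T_v^n)$ and $(w^n,T_w^n)$ are certified.*

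*Proof.* See Appendix B.1.

The central estimate concerns plain steps.

**Lemma 3 (Gap-free contraction).** *Under Assumption 1, any $n$ consecutive plain steps from a certified pair multiply $\psi$ by at most $\min\{2^n,32\}\,\nu^n$.*

*Proof.* See Appendix B.2.

The proof combines two estimates. While fewer than $s/8$ indices are certified, the threshold contracts by $\nu$, apart from two transitional steps. Afterwards, a step can be slower than $\nu$ only by the factor by which the certified set grows. These factors multiply to at most $8$.

**Theorem 2 (Upper bound of recovery error for HLISTA-SC).** *Let Assumption 1 hold. For arbitrary maps $\mathcal N^n$, all admissible choices of $\alpha^n$ and all $n\ge0$, we have $\operatorname{supp}x^n\subseteq\mathbb S$ and*
$$\|x^n-x^*\|_1\le\kappa\min\{2^n,32\}\,\nu^n\|x^*\|_1+\frac{2s\sigma}\Delta. \tag{13}$$
*In particular, if $\sigma=0$,*
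$$\|x^n-x^*\|_2\le\|x^n-x^*\|_1\le96\,\big(\mu(s-1)\big)^n\|x^*\|_1\le96\cdot2^{-n}\|x^*\|_1.$$

*Proof.* See Appendix B.3.

In the range covered by (3), we have $\nu<1/4$ and $\kappa<5/3$. The noiseless bound (13) is then at most $\frac53(2\nu)^nsB$, which is smaller than (3) for every $n\ge1$.

The network also finds the support quickly and profits from an accurate DNN.

**Corollary 1.** *Let Assumption 1 hold with $\sigma=0$ and $x^*\ne0$.*

1. *We have $T_v^n=\mathbb S$ whenever $n\ge7+\log_2\big(\|x^*\|_\infty/\min_{i\in\mathbb S}|x_i^*|\big)$.*

2. *If $\alpha^j=0$ is chosen whenever it is admissible, then for all $j<n$,*
$$\|x^n-x^*\|_1\le\frac{1280}\Delta\,\nu^{n-j}\|u^j-x^*\|_1.$$

*Proof.* See Appendix B.4.

### 4.3 Lower Bounds

Call a map $\mathcal P$ a *shrinkage* if $\mathcal P(z)_i$ always lies between $0$ and $z_i$. Soft, hard and multistage thresholding are shrinkages, as is thresholding with support selection.

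**Theorem 3 (Lower bounds of recovery error).** *Let $s\ge2$.*

1. *Let $N\ge2s+1$ and $\mu=1/(N-1)$. There are a matrix $A\in\mathbb R^{(N-1)\times N}$ of generalized mutual coherence $\mu$ and an $s$-sparse $x^*$ with the following property. Consider any iteration*
$$x^{n+1}=\mathcal P^n\big(x^n+(W^n)^TA(x^*-x^n)\big),\qquad x^0=0,$$
*without false positives, where each $W^n$ satisfies (2) and each $\mathcal P^n$ is a shrinkage that may depend on $x^*$. Then*
$$\|x^n-x^*\|_1\ge\nu^n\|x^*\|_1.$$
*If every $\mathcal P^n$ is a soft thresholding, then $\|x^n-x^*\|_1\ge(1-\Delta)^n\|x^*\|_1$.*

2. *For every $0<\mu<1/(2s-1)$, there is a pair $(A,W)$ satisfying (2) for which every estimator has worst-case $\ell_1$ error at least $2s\sigma/\Delta$ under Assumption 1.*

3. *For $\mu=1/(2s-1)$, there is a pair satisfying (2) for which two distinct $s$-sparse signals have the same measurements.*

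*Proof.* See Appendix B.5.

Part 3 is known [7], and part 2 is a two-point argument based on the same example. Taking $N=2s+1$ in part 1, soft thresholding needs at least $(2s-1)\ln(1/\varepsilon)$ layers for relative error $\varepsilon$. HLISTA-SC needs at most $\lceil\log_2(96/\varepsilon)\rceil$.

## 5 Discussion

### 5.1 Flexibility

The proofs treat $u^n$ as an arbitrary vector. The DNNs may therefore be untrained or discontinuous, and may use $b$ and the whole history.

The left side of (11) is convex in $\alpha^n$, so the values satisfying (11) form an interval. If $v^n$ satisfies (11) strictly, some $\alpha^n<1$ is admissible whatever the DNN returns. Otherwise the rule may reject the DNN in that layer. Multiplying the right side of (11) by $K\ge1$ gives the DNNs more freedom and, by the same proof, multiplies the first term of (13) by $K$.

### 5.2 Convergence

Apart from the DNN, a layer with a given $\alpha^n$ needs the three residuals $r(u^n)$, $r(v^n)$ and $r(w^n)$, and $O(N)$ operations for selection.

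Since the rate does not depend on the gap, the noiseless network does not need the true sparsity. Using the largest $s$ with $\Delta>0$ still gives relative error at most $96\cdot2^{-n}$.

Exact recovery is also possible. Let $\mathcal N^n$ return the vector $u$ supported on $T_v^n$ with $r(u)_{T_v^n}=0$, which is unique by diagonal dominance. Once $T_v^n=\mathbb S$, this vector is $x^*$. Under the choice of $\alpha^n$ in Corollary 1, the network then terminates after a number of layers logarithmic in the dynamic range of $x^*$.

### 5.3 Generality

Like (3), Theorem 2 is a coherence result. For $N\ge2M$ it is therefore confined to $s=O(\sqrt M)$, and we make no claim under restricted isometry or null space conditions. The lower bound on the rate covers the unit-step networks of Theorem 3, and does not exclude faster methods that use momentum or linear solves. The constant $96$ is not optimized. We report no experiments.

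## 6 Conclusion

Hybrid ISTA can admit arbitrary DNNs over the whole range in which coherence guarantees recovery. With support certification it has no false positives, attains the optimal noise term, and reaches relative accuracy $\varepsilon$ above that term within $\lceil\log_2(96/\varepsilon)\rceil$ layers, however small the gap is. The classical hybrid model likewise needs no assumption on its DNNs.

## Appendix A: Proofs for HCISTA

Unmarked norms in this appendix are Euclidean.

### A.1 Proof of Lemma 1

We drop the index $n$ and write $x^+=x^{n+1}$ and $g=\lambda\|\cdot\|_1$. The map $P=I-t\nabla f$ is nonexpansive, and
$$q_v=\frac{P(x)-v}t\in\partial g(v),\qquad q_w=\frac{P(u)-w}t\in\partial g(w).$$
Put $y=w-v$, $p=x^+-v=(1-\alpha)y$ and $\beta=(1-\alpha)\langle q_w-q_v,y\rangle\ge0$. Since $t\langle q_w-q_v,y\rangle\le\|u-x\|\|y\|-\|y\|^2$, condition (5) gives
$$\|p\|^2+t\beta\le(1-\alpha)\|y\|\big(\|u-x\|-\alpha\|y\|\big)\le\frac{1-\alpha}{4\alpha}\|u-x\|^2\le\frac18\|d\|^2. \tag{14}$$
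If $\alpha=0$, then (5) forces $u=x$, so the left side of (14) is zero and the final bound still holds. This proves the first claim. Inequality (14) is a relative error condition in the spirit of [21].

By convexity,
$$g(x^+)\le g(v)+(1-\alpha)\langle q_w,y\rangle=g(v)+\langle q_v,p\rangle+\beta\le g(z)+\langle q_v,x^+-z\rangle+\beta.$$
Convexity and smoothness of $f$ give
$$f(x^+)\le f(z)+\langle\nabla f(x),x^+-z\rangle+\tfrac1{2t}\|x^+-x\|^2.$$
We add these inequalities and use $\nabla f(x)+q_v=d/t$ and $x^+-x=p-d$:
$$F_\lambda(x^+)\le F_\lambda(z)+\tfrac1t\langle d,x-z\rangle+\tfrac1{2t}\big(\|p\|^2-\|d\|^2\big)+\beta.$$
Now (14) gives (6). ∎

### A.2 Proof of Theorem 1

Let $\ell_n=\|d^n\|$. By Lemma 1, $\ell_n/2\le\|x^{n+1}-x^n\|\le2\ell_n$.

**Fixed regularization.** Let $a_n=F_\lambda(x^n)-\min F_\lambda$. Taking $z=x^n$ in (6) gives $a_n-a_{n+1}\ge3\ell_n^2/(8t^n)$, so (7) applies to every iterate. Taking $z$ to be the minimizer nearest to $x^n$ gives $a_{n+1}\le(\ell_n/t^n)\sqrt{2a_n/\gamma}$. Hence
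$$a_{n+1}^2\le\frac{11L}\gamma\,a_n(a_n-a_{n+1}).$$
Since $a_{n+1}^2\ge a_n^2-2a_n(a_n-a_{n+1})$, we obtain $a_n\le(2+11L/\gamma)(a_n-a_{n+1})$, which is the stated rate. Finally, $\ell_n=O(\sqrt{a_n})$ decays geometrically, so the iterates converge linearly to a minimizer.

**Adaptive regularization.** Let $\phi_n=f(x^n)-\min f$. As $f$ is a convex quadratic, there is $\omega>0$ with $\|\nabla f(x^n)\|\ge\omega\sqrt{\phi_n}$ for all $n$. We also have
$$d^n/t^n=\nabla f(x^n)+\lambda^n\xi^n,\qquad\xi^n\in\partial\|v^n\|_1. \tag{15}$$
Put $K=9\sqrt N/\omega$ and consider the following potential, modelled on the scaled Lasso [22]:
$$E_n=\|x^n\|_1+\min_{y\ge\lambda^n}\big(\phi_n/y+K^2y\big).$$
The minimum is attained at $y_n=\max\{\lambda^n,\sqrt{\phi_n}/K\}$. This value is also feasible in the definition of $E_{n+1}$. Thus (6) with $z=x^n$ gives
$$E_{n+1}-E_n\le\Big(1-\frac{\lambda^n}{y_n}\Big)\big(\|x^{n+1}\|_1-\|x^n\|_1\big)-\frac{3\ell_n^2}{8t^ny_n}.$$
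For $n\ge1$ there are two cases.

- If $y_n>\lambda^n$, then (15) gives $\ell_n/t^n\ge(\omega K-\sqrt N)y_n=8\sqrt Ny_n$. Hence $E_{n+1}-E_n\le2\sqrt N\ell_n-3\sqrt N\ell_n\le-\ell_n$.
- If $y_n=\lambda^n$, then $0<y_n\le2C_\lambda\ell_{n-1}$. Hence $E_n-E_{n+1}\ge\frac{3L}{16C_\lambda}\,\ell_n^2/\ell_{n-1}$.

Since $\ell_n^2/\ell_{n-1}\ge\ell_n-\ell_{n-1}/4$, in both cases
$$\ell_n-\ell_{n-1}/4\le C(E_n-E_{n+1}),\qquad C=\max\{1,16C_\lambda/(3L)\}.$$
Summing, as in the usual finite-length argument [23], gives $\sum\ell_n<\infty$. Thus $x^n\to\bar x$ for some $\bar x$, and $\sum\lambda^n<\infty$ by (8). By (15), $\sum\|\nabla f(x^n)\|<\infty$, so $\nabla f(\bar x)=0$ and $\sum\phi_n<\infty$. The sequence $\phi_n+\lambda^n\|x^n\|_1$ is therefore summable. It is nonincreasing by (6) and (8), so it is $o(1/n)$.

For the last claim, suppose that $\bar x$ does not have least $\ell_1$ norm in $\bar x+\ker A$. Then $\partial\|\bar x\|_1$ is disjoint from $\operatorname{range}A^T$, and lies at distance at least $\chi(A)$ from it. Since $v^n\to\bar x$, we have $\partial\|v^n\|_1\subseteq\partial\|\bar x\|_1$ for large $n$. For these $n$, (15) gives
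$$\|x^{n+1}-x^n\|\ge\ell_n/2\ge\chi(A)\lambda^n/(4L).$$
Equality in (8) then yields $\lambda^{n+1}=\lambda^n>0$ for all large $n$. This contradicts $\lambda^n\to0$. ∎

## Appendix B: Proofs for HLISTA-SC

Put $\Gamma=\Delta/\mu$. We use the identities
$$1-\nu=\mu s+\Delta,\qquad\theta_*=\sigma+\frac{2\mu s\sigma}\Delta,\qquad\nu=\frac{s-1}{2s-1+\Gamma}.$$
By the first of them, (9) can be rewritten as
$$R=s\theta+\Gamma(\theta-\theta_*). \tag{16}$$

### B.1 No False Positives: Proof of Lemma 2

For any $x$, let $h=x^*-x$. Since $r(x)=Gh+W^Te$, we have $|r_i(x)-h_i|\le\mu(\|h\|_1-|h_i|)+\sigma$. Consequently,
$$|x_i+r_i(x)-x_i^*|\le\mu\|h\|_1+\sigma, \tag{17}$$
$$(1+\mu)|h_i|\le|r_i(x)|+\mu\|h\|_1+\sigma. \tag{18}$$

Let $(x,T)$ be certified, so that $h$ is supported on $\mathbb S$. Summing (18) over an $s$-element set containing $\mathbb S$ gives $(1-\nu)\|h\|_1\le R(x,T)+s\sigma$. This is equivalent to the first inequality of (12).

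Any $s$ entries of a column of $G$ have absolute sum at most $1+\nu$. Thus $R(x,T)\le(1+\nu)\|h\|_1+s\sigma$, and
$$\theta(x,T)\le\kappa\mu\|h\|_1+\sigma+\frac{2\mu s\sigma}{1-\nu}\le\kappa\mu\|h\|_1+\theta_*.$$

Next take $x=u^n$. Let $I$ be the union of $\mathbb S$ and the indices of the $s$ largest entries of $|u^n|$. Then $|I|\le2s$ and $\|h_{I^c}\|_1\le\|u^n\|_1-\|u^n\|_{[s]}$. Summing (18) over $I$ gives
$$\Delta\|h\|_1\le\|r(u^n)\|_{[2s]}+(1+\mu)\big(\|u^n\|_1-\|u^n\|_{[s]}\big)+2s\sigma.$$
This is the claimed bound for $\theta_2^n$.

Suppose that $(x^n,T^n)$ is certified. By (17) and the bounds just proved, no index outside $\mathbb S$ exceeds either threshold. Hence $T_v^n\subseteq T_w^n\subseteq\mathbb S$, and all pairs produced in this layer are certified. The lemma follows by induction from $(0,\emptyset)$. ∎

### B.2 Gap-Free Contraction: Proof of Lemma 3

Let $(x_j,T_j)_{j\ge0}$ be the infinite sequence of plain steps from the given pair. All these pairs are certified, by the argument above. Write $r^j,R_j,\theta_j,\psi_j$ for the associated quantities, and put
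$$k_j=|T_j|\le s,\qquad D_j=\|r^j_{T_{j+1}}\|_1,\qquad\delta_j=\mu D_j.$$
Since $x_j$ vanishes outside $T_j$, a plain step reads
$$T_{j+1}=T_j\cup\{i:|r_i^j|>\theta_j\},\qquad r^{j+1}=r^j-G\,r^j_{T_{j+1}}.$$
The new indices carry the largest entries of $|r^j|$ outside $T_j$. Therefore the maximum defining $R_j$ is attained at a set containing $T_{j+1}$.

**Step 1: change of the residual.** By (2),
$$|r_i^{j+1}|\le\mu(D_j-|r_i^j|)\quad(i\in T_{j+1}),\qquad|r_i^{j+1}-r_i^j|\le\delta_j\quad(i\notin T_{j+1}). \tag{19}$$
Hence
$$\|r^{j+1}_{T_{j+1}}\|_1\le(k_{j+1}-1)\delta_j,\qquad\|r^{j+1}\|_\infty\le\theta_j+\delta_j. \tag{20}$$
For every $s$-element set $J\supseteq T_{j+1}$, summing (19) gives
$$\big|\,\|r_J^{j+1}\|_1-(\|r_J^j\|_1-D_j)\,\big|\le(s-1)\delta_j=\nu D_j.$$
Maximizing over these $J$, we obtain $(1-\nu)D_j\le R_j-R_{j+1}\le(1+\nu)D_j$. Therefore
$$\delta_j\le\theta_j-\theta_{j+1}\le3\delta_j. \tag{21}$$

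In particular, $\theta_j$ is nonincreasing. We may assume that $n\ge1$ and $\psi_n>0$. Then $\psi_j=\theta_j-\theta_*>0$ for all $j\le n$. By (16), $R_0>s\theta_0$, so some entry of $|r^0|$ exceeds $\theta_0$. Thus $k_j\ge1$ for all $j\ge1$. Put $q_j=\psi_{j+1}/\psi_j$ for $0\le j\le n-1$.

**Step 2: counting the new indices.** Fix $0\le j\le n-1$ and write $k=k_{j+1}$ and $k'=k_{j+2}$. Choose a set $J\supseteq T_{j+2}$ that attains $R_{j+1}$, and split it into three parts.

- The indices in $T_{j+1}$ contribute at most $(k-1)\delta_j$ in total, by (20).
- Each of the $k'-k$ indices in $T_{j+2}\setminus T_{j+1}$ contributes at most $\theta_j+\delta_j$, by (20).
- Each of the other $s-k'$ indices contributes at most $\theta_{j+1}$, since it was not selected.

Together with (16), this gives
$$k'\theta_{j+1}+\Gamma\psi_{j+1}\le(k'-1)\delta_j+(k'-k)\theta_j. \tag{22}$$

**Step 3: a slow step enlarges the certified set.** Inserting $\delta_j\le\theta_j-\theta_{j+1}$ into (22) gives
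$$(2k'-1)\theta_{j+1}+\Gamma\psi_{j+1}\le(2k'-k-1)\theta_j.$$
We substitute $\theta=\psi+\theta_*$ and discard the term $k\theta_*\ge0$ on the left:
$$(2k'-1+\Gamma)\psi_{j+1}\le(2k'-k-1)\psi_j.$$
For integers $1\le k\le k'$, we have
$$2k'-k-1\le(k'-1)\min\{2,k'/k\}.$$
Indeed, the first bound is equivalent to $k\ge1$ and the second to $(k'-k)^2\ge k'-k$. Moreover, $(k'-1)/(2k'-1+\Gamma)$ increases with $k'$ and equals $\nu$ at $k'=s$. Therefore
$$q_j\le\nu\min\{2,\ k_{j+2}/k_{j+1}\}\qquad(0\le j\le n-1). \tag{23}$$
This already proves $\psi_n\le(2\nu)^n\psi_0$.

**Step 4: a small certified set forces fast steps.** Let $1\le j\le n-1$. Dropping $\Gamma\psi_{j+1}\ge0$ from (22) and using (21), we get
$$k\theta_j\le k'(\delta_j+\theta_j-\theta_{j+1})\le4k'\delta_j.$$
On the other hand, (20) and (21) for the preceding step give
$$\delta_j\le\mu k\|r^j\|_\infty\le\mu k(\theta_{j-1}+\delta_{j-1})\le2\mu k\theta_{j-1}.$$
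Cancelling $k\ge1$ yields $\theta_j\le8\mu k_{j+2}\theta_{j-1}$. Since $0\le\theta_*<\theta_j\le\theta_{j-1}$, we also have $\psi_j/\psi_{j-1}\le\theta_j/\theta_{j-1}$. After shifting the index,
$$q_j\le8\mu k_{j+3}\qquad(0\le j\le n-2). \tag{24}$$

**Step 5: multiplying the factors.** Let $m$ be the least $j\in\{0,\dots,n-1\}$ with $8k_{j+3}\ge s$. If there is none, put $m=n-1$.

For $j<m$ we have $8k_{j+3}\le s-1$, so (24) gives $q_j\le\nu$. The at most two factors with $j\in\{m,m+1\}$ are each at most $2\nu$, by (23). If further factors remain, then $8k_{m+3}\ge s$, and (23) telescopes:
$$\prod_{j=m+2}^{n-1}\frac{q_j}\nu\le\frac{k_{n+1}}{k_{m+3}}\le8.$$
Hence $\psi_n\le32\nu^n\psi_0$. ∎

### B.3 Upper Bound of Recovery Error: Proof of Theorem 2

The support inclusion is part of Lemma 2. Write $\psi^n=\psi(x^n,T^n)$ and fix $j\le n$. Let $l$ be the largest index in $\{j+1,\dots,n\}$ with $\alpha^{l-1}<1$, and put $l=j$ if there is none.

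By (11), $\psi^l\le\nu^{l-j}\psi^j$. All steps from $l$ to $n$ are plain, so Lemma 3 gives
$$\psi^n\le\min\{2^{n-j},32\}\,\nu^{n-j}\psi^j. \tag{25}$$
By (12), we have $\psi^0\le\kappa\mu\|x^*\|_1$ and
$$\mu\|x^n-x^*\|_1\le\psi^n+\theta_*-\sigma=\psi^n+\frac{2\mu s\sigma}\Delta.$$
Combining these bounds with (25) for $j=0$ proves (13). ∎

### B.4 Proof of Corollary 1

Assumption 1 implies $\mu<1/3$, $\mu s<2/3$ and $\mu s\le2\nu$.

**Part 1.** By (12) and (25),
$$\theta_1^n=\psi^n\le96\mu\nu^n\|x^*\|_1\le64\nu^n\|x^*\|_\infty.$$
For the stated $n$, this gives $|x_i^*|>2\theta_1^n$ for all $i\in\mathbb S$. By (12) and (17), $|z_i^n|\ge|x_i^*|-\theta_1^n>\theta_1^n$, so $i\in T_v^n$.

**Part 2.** Let $\psi_w=\psi(w^j,T_w^j)$. If $\alpha^j=0$ is admissible, then $\psi^{j+1}=\psi_w$. Otherwise $\psi_w>\nu^{j+1-l}\psi^l$ for some $l\le j$. In both cases (25) gives $\psi^n\le32\nu^{n-j-1}\psi_w$. By (12),
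$$\|x^n-x^*\|_1\le96\nu^{n-j-1}\|w^j-x^*\|_1.$$

Let $h=x^*-u^j$. Then $\|r(u^j)\|_{[2s]}\le2\|h\|_1$ and $\|u^j\|_1-\|u^j\|_{[s]}\le\|h\|_1$. Hence $\theta_2^j\le10\mu\|h\|_1/(3\Delta)$. The vector $w^j-x^*$ is supported on $\mathbb S$. By (17) and Lemma 2, its entries are at most $2\theta_2^j$ in absolute value. Thus $\|w^j-x^*\|_1\le40\nu\|h\|_1/(3\Delta)$, and the claim follows. ∎

### B.5 Proof of Theorem 3

Let $H=(1+\mu)I-\mu\mathbf 1\mathbf 1^T\in\mathbb R^{N\times N}$, and fix a set $\mathbb S$ with $s$ elements.

**Part 1.** For $\mu=1/(N-1)$, the matrix $H$ is positive semidefinite and its kernel is spanned by $\mathbf 1$. Choose $A\in\mathbb R^{(N-1)\times N}$ with $A^TA=H$. For any $W$, each row of $W^TA$ sums to zero. Thus the generalized mutual coherence is $\mu$, and (2) forces $W^TA=H$.

Let $x^*=\mathbf 1_{\mathbb S}$ and $h=x^*-x^n$. Suppose inductively that $0\le h_i\le1$ on $\mathbb S$. The input $z$ of $\mathcal P^n$ is
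$$z_i=1-\mu(\|h\|_1-h_i)\in[0,1]\quad(i\in\mathbb S),\qquad z_i=-\mu\|h\|_1\quad(i\notin\mathbb S).$$
The next error $h'$ therefore satisfies $\mu(\|h\|_1-h_i)\le h_i'\le1$ on $\mathbb S$. Summing gives $\|h'\|_1\ge\nu\|h\|_1$.

For soft thresholding, we have inductively $h=c\mathbf 1_{\mathbb S}$ with $0\le c\le1$. Avoiding false positives requires a threshold $\theta\ge\mu sc$. Hence $c'=\min\{1,\nu c+\theta\}\ge(1-\Delta)c$.

**Part 2.** Take $N=2s$. Then $H$ is positive definite and $H\mathbf 1=\Delta\mathbf 1$. Let $A=W=H^{1/2}$ and $c=2\sigma/\Delta$, and put
$$x'=c\mathbf 1_{\mathbb S},\qquad x''=-c\mathbf 1_{\mathbb S^c},\qquad b=A(x'+x'')/2.$$
The noise vectors for these two signals are $\mp\frac c2A\mathbf 1$, and both satisfy $\|W^Te\|_\infty=\sigma$. Any estimate computed from $b$ is at $\ell_1$ distance at least $\|x'-x''\|_1/2=2s\sigma/\Delta$ from one of the two signals.

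**Part 3.** Take $N=2s$ and $A=W=H^{1/2}$. Then $A\mathbf 1=0$, so $A\mathbf 1_{\mathbb S}=A(-\mathbf 1_{\mathbb S^c})$. ∎
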